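# Superlinear Speedup in Stochastic Scheduling: The Power of Additional Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with weights, release dates and independent random processing times are to be scheduled non-preemptively on identical machines, with expected total weighted completion time as the objective. We ask by what factor the optimum can drop when the number of machines grows from $m$ to $M$. If $\Delta$ bounds the squared coefficients of variation, the LP relaxation of Möhring, Schulz, and Uetz [1999] limits this speedup to $O((1+\Delta)M/m)$. We show that, for fixed $m<M$, the worst-case speedup is $\Theta((1+\Delta)^{1-m/M})$, and that it is $\Theta(n^{(M-m)/(M-1)})$ for $n$ jobs with arbitrary distributions of finite mean. Without release dates, one machine of speed $M$ is worse than $M$ machines of unit speed by a worst-case factor $\Theta((1+\Delta)^{1-1/M})$, with absolute constants. For arbitrary $m<M$ we determine the worst-case speedup up to a factor $O(\log^2(2+\Delta))$, and identical two-point jobs are extremal up to this factor. For $k\le m$ additional machines we obtain a square-root law. They gain at most $O(\log^2(2+\Delta))$ if $k\le\sqrt{m/(1+\ln(1+\Delta))}$, but can gain $\Omega(\Delta k/m)$ if $k\ge4\sqrt{m\ln(2+2\Delta)}$. The proofs rest on a new family of valid inequalities whose right-hand sides are Poisson expectations.

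Additional Key Words and Phrases: Stochastic scheduling, Speedup, Machine augmentation, Valid inequalities, Priority policy, Fast single machine

## 1. INTRODUCTION

Möhring, Schulz, and Uetz [1999, Corollary 4.3] proved that, in the absence of release dates, one fast machine is at least as good as several slow machines of the same total speed, provided that no coefficient of variation exceeds one. Their Example 4.1 shows that this fails for more variable jobs: a second machine can cut the optimum by more than half. Stochastic scheduling thus admits superlinear speedup. We ask how large this effect can be, for any two numbers of machines.

**The model.** Each job $j\in J=\{1,\dots,n\}$ has a weight $w_j>0$, a release date $r_j\ge0$, and a random processing time $p_j\ge 0$ with mean $\mu_j\in(0,\infty)$. Processing times are independent, and their distributions are known. Jobs are processed without interruption on identical machines. A job of length zero still needs a free machine, which it releases at once.

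A *policy* starts jobs on the basis of what it has observed so far, and it may leave machines idle; see [Möhring et al. 1984]. We write $S_j$ and $C_j=S_j+p_j$ for start and completion times. As in [Möhring et al. 1999], the only consequence of non-anticipativity that we need is that $S_j$ and $p_j$ are independent.

Let $Z_m$ be the infimum of $\sum_jw_jE[C_j]$ over all policies on $m$ machines. An instance is *$\Delta$-bounded* if $\mathrm{Var}[p_j]\le\Delta\mu_j^2$ for all $j$. Throughout, we put
$$b:=1+\Delta,$$
so that the condition reads $E[p_j^2]\le b\mu_j^2$. For $m<M$, the *worst-case speedup* is
$$R(m,M,\Delta):=\sup\{\,Z_m/Z_M \mid \text{the instance is $\Delta$-bounded}\,\}.$$
Both numerator and denominator refer to optimal adaptive policies.

**Related work.** For deterministic jobs, Eastman, Even, and Isaacs [1964] compared one machine with several. Rustogi and Strusevich [2013] gave tight bounds on the effect of extra machines on makespan and total flow time.

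For stochastic jobs, Lemmas 4.1 and 4.2 of [Möhring et al. 1999] imply $R(m,M,\Delta)=O(bM/m)$. Without release dates, their Corollary 4.3 gives $Z_1/Z_M\le M+\frac12(M-1)\max\{\Delta-1,0\}$. We know of no earlier upper bound that is sublinear in $\Delta$, even for $m=1$ and $M=2$. In the other direction, Gupta, Moseley, and Zhou [2023] observed that halving the number of machines can raise the optimum for identical Bernoulli jobs by a factor exponential in the number of machines. Our lower bounds use the same kind of instance.

Most work on this model compares policies on a given number of machines. Von Aspern, Schulz, and Vairo [2026] strengthened the inequalities of [Möhring et al. 1999] by a water-filling bound, and proved that the WSEPT rule is an $O(\sqrt b)$-approximation when there are no release dates. For unit weights, Im, Moseley, and Pruhs [2015] obtained guarantees that do not depend on $\Delta$, including one with machine augmentation. They use truncated processing times and the probability that long jobs block all machines, and both ideas reappear below. Truncated means are also central to the stochastic knapsack bounds of Dean, Goemans, and Vondrák [2008]. Hwang [2026] showed that policies with a fixed job order can lose a factor $\Omega(\log n)$ on two machines.

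In queueing theory, one fast server has been compared with several slow ones by Stidham [1970], Brumelle [1971], and Scheller-Wolf [2003], among others. Square-root effects in the number of servers are familiar from Halfin and Whitt [1981]. These results concern streams of statistically identical customers.

**Results.** For fixed $m<M$ we prove
$$R(m,M,\Delta)=\Theta\big(b^{\,1-m/M}\big).$$
Thus, for fixed $m$, one more machine is worth $\Theta(b^{1/(m+1)})$ in the worst case, and doubling the number of machines is worth $\Theta(\sqrt b)$. The same theorem gives the order $n^{(M-m)/(M-1)}$ when only the number of jobs is bounded. For $m=1$ we obtain $\Theta(Mb^{1-1/M})$ with absolute constants. This determines, up to a constant factor, how badly the fast single machine can fail to be a relaxation.

For arbitrary $m<M$, we show that $R(m,M,\Delta)$ lies between $\Gamma/3$ and $132(2+\ln b)^2\,\Gamma$, where $\Gamma$ is an explicit supremum over one real variable. The lower bound needs only identical Bernoulli jobs. Different distributions, weights and release dates can therefore enlarge the speedup by at most a polylogarithmic factor.

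Finally, let $M=m+k$ with $k\le m$. The speedup is $O((2+\ln b)^2)$ if $k\le\sqrt{m/(1+\ln b)}$. Its worst case is $\Theta(bk/m)$ if $k\ge4\sqrt{m\ln 2b}$ and $m\le b^2/\ln 2b$.

**Organization of the paper.** Section 2 explains the approach and introduces the Poisson functions that we use. Section 3 derives the valid inequalities. The bounds on the speedup are proved in Section 4, and Section 5 states what remains open. Elementary estimates for the Poisson distribution are deferred to the appendix.

## 2. LP-BASED COMPARISON OF DIFFERENT NUMBERS OF MACHINES

An adaptive policy for $M$ machines is hard to imitate on $m$ machines, because the observations on which it bases its decisions arrive too late. We therefore keep only its vector $c=(E[C_1],\dots,E[C_n])$. We show that $c$ lies in a convex set $P_M$ defined by linear inequalities. From any point $c\in P_M$ we then construct a priority policy, possibly with a random order, that achieves $E[C_j]\le\alpha c_j$ for all $j$ on $m$ machines. This proves $Z_m\le\alpha Z_M$.

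The inequalities have to reflect how unlikely it is that long jobs occupy all machines at once. For an integer $\ell\ge0$, let
$$q_m(\ell):=\sum_{i=0}^{\ell-1}\lfloor i/m\rfloor .$$
If $\ell$ items are distributed over $m$ machines, then $q_m(\ell)$ is the least possible number of pairs that share a machine. Let $N_\lambda$ be Poisson distributed with mean $\lambda$, and put
$$H_m(\lambda):=E[q_m(N_\lambda)],\qquad h_m(\lambda):=E\big[\lfloor N_\lambda/m\rfloor\big],\qquad \tau_m(\lambda):=\Pr[N_\lambda\ge m].$$
All three functions are nondecreasing in $\lambda$. The next two lemmas are proved in Appendix A.

LEMMA 2.1. *For all $m\ge1$ and $\lambda>0$:*

(a) *$H_m(0)=0$, $H_m'=h_m$, and $0\le h_m'\le1$. In particular, $H_m$ is convex.*

(b) $\tau_m(\lambda)\le h_m(\lambda)\le\min\{\lambda/m,\ \lambda^m/m!,\ (1+\lambda/m)\,\tau_m(\lambda)\}$.

(c) $\max\Big\{\dfrac{\lambda^2}{2m}-\dfrac\lambda2,\ \dfrac{e^{-\lambda}\lambda^{m+1}}{(m+1)!}\Big\}\le H_m(\lambda)\le\dfrac{\lambda^{m+1}}{(m+1)!}$.

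(d) *$H_m(\theta\lambda)\le\theta^2H_m(\lambda)$ for $0\le\theta\le1$.*

(e) *If $\lambda\le m$, then $\tau_m(\lambda)\le(\lambda/m)^me^{m-\lambda}\le e^{-(m-\lambda)^2/(2m)}$.*

LEMMA 2.2. *Let $X$ be a finite sum of independent random variables with values in $[0,1]$ and means $x_i$, and let $\lambda=\sum_ix_i$.*

(a) $\Pr[X\ge m]\le e\,\tau_m(\lambda)$.

(b) *If the variables take only the values $0$ and $1$, then $H_m(\lambda)-\frac12\sum_ix_i^2\le E[q_m(X)]\le H_m(\lambda)$.*

Part (a) is a Poisson version of a tail bound of Bentkus [2004].

## 3. VALID INEQUALITIES OF POISSON TYPE

For $t>0$ and $A\subseteq J$, write
$$v_j(t):=E[\min\{p_j,t\}],\qquad v(A,t):=\sum_{j\in A}v_j(t),\qquad \mu(A):=\sum_{j\in A}\mu_j .$$
The inequalities of [Möhring et al. 1999] and [von Aspern et al. 2026] arise by bounding $\sum_{j\in A}p_jS_j$ in every realization and taking expectations. We follow this pattern with truncated processing times. We then use concavity to pass to the most variable distributions on $[0,t]$.

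THEOREM 3.1. *Every policy on $m$ machines satisfies, for all $A\subseteq J$ and $t>0$,*
$$\sum_{j\in A}v_j(t)\Big(E[S_j]+\tfrac12v_j(t)\Big)\ \ge\ t^2H_m\big(v(A,t)/t\big).\tag{1}$$

PROOF. For $u\in\mathbb R_+^A$, let $Q(u)$ be the minimum, over all assignments of $A$ to $m$ machines, of the sum of $u_iu_j$ over the unordered pairs $i\ne j$ that share a machine. Put $U_j=\min\{p_j,t\}$. In every realization, $S_j$ is at least the sum of $U_i$ over the jobs $i\in A$ that precede $j$ on its machine. Hence $\sum_{j\in A}U_jS_j\ge Q(U)$. Since $U_j$ and $S_j$ are independent,
$$\sum_{j\in A}v_j(t)E[S_j]\ge E[Q(U)].$$

As a function of any single coordinate, $Q$ is a minimum of affine functions, and so it is concave. Replace $U_j$ by an independent variable with values in $\{0,t\}$ and the same mean. Because the coordinates are independent, this does not increase $E[Q(U)]$. After doing so for every $j\in A$, we obtain
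$$E[Q(U)]\ge t^2E[q_m(X)],$$
where $X$ is a sum of independent $0$–$1$ variables with means $v_j(t)/t$. Lemma 2.2(b) now gives (1). □

Let $P_m$ be the set of all $c\in\mathbb R^n$ that satisfy
$$c_j\ge r_j+\mu_j\qquad\text{for all }j\in J,\tag{2}$$
$$\sum_{j\in A}v_j(t)\,c_j\ \ge\ t^2H_m\big(v(A,t)/t\big)\qquad\text{for all }A\subseteq J,\ t>0.\tag{3}$$
Since $v_j(t)\le\mu_j$, the vector of expected completion times of every policy on $m$ machines with finite cost belongs to $P_m$.

Second moments have not been used so far. They enter through the inequality $(x-t)^+\le x^2/(4t)$. For a $\Delta$-bounded instance it yields
$$\mu_j-v_j(t)\le\frac{b\mu_j^2}{4t},\qquad\text{and hence}\qquad v_j(t)\ge\tfrac34\mu_j\ \text{ for }t\ge b\mu_j.\tag{4}$$

COROLLARY 3.1. *Let $c\in P_m$ and $y>0$, and let $A$ be a set of jobs with $c_j\le y$ for all $j\in A$. Put $\kappa_m=e^3(m+1)$. Then*
$$v(A,t)/t\ \le\ \min\{3m,\ \kappa_m(y/t)^{1/m}\}\qquad\text{for all }t\ge y.\tag{5}$$
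*If the instance is $\Delta$-bounded, then also*
$$\mu(A)\ \le\ \min\{4mb,\ \tfrac43\kappa_m\,b^{1-1/m}\}\cdot y.\tag{6}$$

PROOF. Let $A\neq\emptyset$ and $\lambda=v(A,t)/t$. By (3), $H_m(\lambda)/\lambda\le y/t\le1$. The first lower bound in Lemma 2.1(c) gives $\lambda\le3m$. The second then gives
$$\lambda^m\le e^{3m}(m+1)!\,y/t\le\kappa_m^m\,y/t.$$
This proves (5). By (2), every $j\in A$ has $\mu_j\le y$. So (4) implies $\mu(A)\le\frac43v(A,by)$, and (5) with $t=by$ yields (6). □

Up to a constant, the first bound in (6) is Lemma 4.2 of [Möhring et al. 1999]. The second saves a factor of order $b^{1/m}$.

## 4. BOUNDS ON THE SPEEDUP

A *job-based priority policy* starts the jobs in a given order. Each job starts at the earliest time at which it is released, all jobs ahead of it have been started, and a machine is free. We use the standard busy-period argument for such policies [Hall et al. 1997; Möhring et al. 1999] in the following form.

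LEMMA 4.1. *Consider a job-based priority policy on $m$ machines and a job $j$. Let $A$ contain all jobs ahead of $j$, let $y\ge r_i$ for all $i\in A\cup\{j\}$, and put $W=(S_j-y)^+$. In every realization, $mW\le\sum_{i\in A}p_i$, and $W>t$ implies $\sum_{i\in A}\min\{p_i,t\}\ge mt$.*

PROOF. During $[y,S_j)$ all machines process jobs of $A$, since otherwise the next job in the order would be started. This gives the first claim. If $W>t$, then $[y,y+t]$ lies in this period, and job $i$ occupies at most $\min\{p_i,t\}$ time units of it. □

All our lower bounds come from one family of instances.

EXAMPLE 4.1. *Let $\beta\ge1$. There are $n$ jobs of weight $1$, all released at time $0$. Each has length $\beta$ with probability $1/\beta$, and length $0$ otherwise.*

These jobs have mean $1$ and variance $\beta-1$. For every $m$,
$$\tfrac n2+\beta^2H_m(n/\beta)\ \le\ Z_m\ \le\ n+\beta^2H_m(n/\beta).\tag{7}$$
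The lower bound is (1) with $A=J$ and $t=\beta$. For the upper bound, use any priority order. A job preceded by $\ell$ long jobs starts at time $\beta\lfloor\ell/m\rfloor$. If $X$ is the total number of long jobs, then
$$\sum_jE[S_j]=E\Big[\sum_jp_jS_j\Big]=\beta^2E[q_m(X)],$$
and Lemma 2.2(b) applies.

### 4.1 Fixed numbers of machines

If $\lambda=n/\beta$ is small in Example 4.1, the average waiting time on $m$ machines is of order $\beta\lambda^m$. Choosing $\lambda^M\approx1/\beta$ keeps it bounded on $M$ machines and makes it of order $\beta^{1-m/M}$ on $m$ machines. No instance does better by more than a constant factor. In the following theorem, $\Delta=\infty$ means that only finite means are assumed.

THEOREM 4.1. *Fix $m<M$. Let $n\ge1$, $\Delta\in[0,\infty]$, and $\beta=\min\{1+\Delta,\ n^{M/(M-1)}\}$. The supremum of $Z_m/Z_M$ over all $\Delta$-bounded instances with at most $n$ jobs is*
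$$\Theta\big(\beta^{\,1-m/M}\big),$$
*with constants that depend only on $m$ and $M$.*

PROOF. For the lower bound, take Example 4.1 with $n_0=\lfloor\beta^{1-1/M}\rfloor\le n$ jobs. Then $\lambda=n_0/\beta$ lies between $\frac12\beta^{-1/M}$ and $\beta^{-1/M}\le1$. By (7) and Lemma 2.1(c),
$$Z_M\le n_0+\beta^2\lambda^{M+1}\le2n_0,\qquad Z_m\ge\frac{\beta^2\lambda^{m+1}}{e\,(m+1)!}\ge\frac{n_0\,\beta^{1-m/M}}{2^me\,(m+1)!}.$$

For the upper bound, let $c\in P_M$ and number the jobs so that $c_1\le\dots\le c_n$. Run the job-based priority policy for this order on $m$ machines. Fix $j$, and put $y=c_j$, $A=\{1,\dots,j\}$ and $\kappa=\kappa_M$. By (2), all jobs in $A$ have release date and mean at most $y$. We have
$$\mu(A)\le\tfrac43\kappa\,\beta^{1-1/M}y.\tag{8}$$
If $\beta=1+\Delta$, this follows from (6) for $M$ machines. Otherwise, $\mu(A)\le ny=\beta^{1-1/M}y$.

If $m=1$, Lemma 4.1 applied to $A\setminus\{j\}$ gives
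$$E[C_j]\le y+\mu(A)\le\big(1+\tfrac43\kappa\,\beta^{1-1/M}\big)c_j,\tag{9}$$
as required.

Now let $m\ge2$ and $W=(S_j-y)^+$. Lemmas 4.1, 2.2(a) and 2.1(b) yield
$$\Pr[W>t]\le e\,\tau_m\big(v(A,t)/t\big)\le2\big(v(A,t)/t\big)^m .$$
For $y\le t\le\beta y$ we bound the right-hand side by (5) for $M$ machines. For $t\ge\beta y$ we use $v(A,t)\le\mu(A)$ and (8). Thus
$$\begin{aligned}E[W]&\le y+2\kappa^m\int_y^{\beta y}(y/t)^{m/M}\,dt+2\big(\tfrac43\kappa\big)^m\beta^{m-m/M}\int_{\beta y}^\infty(y/t)^m\,dt\\&\le y+\Big(\frac{2M\kappa^m}{M-m}+\frac{2(\frac43\kappa)^m}{m-1}\Big)\beta^{1-m/M}\,y.\end{aligned}$$
Since $E[C_j]\le2y+E[W]$, the proof is complete. □

The upper bound holds job by job, and the priority order does not depend on $m$. It simply sorts the jobs by their expected completion times on $M$ machines.

### 4.2 Arbitrary numbers of machines

From now on, $\Delta$ is finite and all instances are $\Delta$-bounded. In view of (7), define
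$$F_m(\lambda):=\lambda+bH_m(\lambda),\qquad \Gamma=\Gamma(m,M,\Delta):=\sup_{\lambda>0}\frac{F_m(\lambda)}{F_M(\lambda)}.$$
We have $\Gamma\ge1$ because $q_m\ge q_M$, and $\Gamma\le1+bM/m$ by Lemma 2.1(a)–(c).

THEOREM 4.2. *For all $m<M$ and $\Delta\ge0$,*
$$\tfrac13\,\Gamma\ \le\ R(m,M,\Delta)\ \le\ 132\,(2+\ln b)^2\,\Gamma .$$
*The lower bound already holds for the instances of Example 4.1 with $\beta=b$.*

The upper bound has two ingredients. The first compares the relaxations for $m$ and $M$ machines, and it loses only a constant factor.

LEMMA 4.2. *If $c\in P_M$, then $12\,\Gamma c\in P_m$.*

PROOF. Inequalities (2) are preserved because $\Gamma\ge1$. To verify (3), fix $A\ne\emptyset$ and $t>0$, and put
$$v=v(A,t),\qquad \bar c=\frac1v\sum_{j\in A}v_j(t)c_j,\qquad s=\min\{t,2b\bar c\},\qquad v'=v(A,s).$$

We first show that $v'\ge v/2$. This is clear if $s=t$, so let $s=2b\bar c<t$. Every job satisfies
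$$v_j(t)-v_j(s)\le v_j(t)\,b\mu_j/s.$$
For $s\le b\mu_j$ this is trivial. For $s>b\mu_j$, (4) bounds the left-hand side by $b\mu_j^2/(4s)$ and gives $\mu_j\le\frac43v_j(t)$. Summing over $A$ and using $\mu_j\le c_j$, we get $v-v'\le vb\bar c/s=v/2$.

Next, $v/t\le v'/s$ because $s\le t$. Lemma 2.1(d) with $\theta=(v/t)/(v'/s)$ therefore yields
$$t^2H_m(v/t)\le(v/v')^2\,s^2H_m(v'/s)\le4s^2H_m(v'/s).$$
The definition of $\Gamma$ implies $H_m(\lambda)\le\Gamma\,(H_M(\lambda)+\lambda/b)$ for all $\lambda$. Using (3) for $M$ machines at level $s$, we obtain
$$s^2H_m(v'/s)\le\Gamma\Big(\sum_{j\in A}v_j(s)c_j+\frac{sv'}b\Big)\le\Gamma\,(v\bar c+2v\bar c).$$
Together, $t^2H_m(v/t)\le12\,\Gamma v\bar c$, which is (3) for the vector $12\,\Gamma c$. □

The second ingredient turns a point of the relaxation into a policy. With many machines, sorting by $c_j$ is too crude, because the last of many equal jobs may have to wait far longer than the average one. We therefore perturb the LP values independently, in the spirit of job-dependent $\alpha$-points [Goemans et al. 2002], but with a heavy-tailed factor.

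Let $\xi_1,\dots,\xi_n$ be independent of each other and of the processing times, with values in $[1,2b]$ and
$$\Pr[\xi_j>u]=\frac1{2u}\qquad\text{for }1\le u<2b.$$
Then $E[\xi_j]=1+\frac12\ln2b$. Given $c$, we call $Y_j=c_j\xi_j$ the *key* of job $j$. For $y,t>0$, put
$$\lambda(y,t):=\frac1t\sum_{i\in J}\Pr[Y_i\le y]\,v_i(t).$$

LEMMA 4.3. *If $c\in P_m$, then $h_m(\lambda(y,t))\le4y/t$ for all $y,t>0$.*

PROOF. Split $A=\{i\mid c_i\le y\}$ into $A_0=\{i\mid c_i\le y/(2b)\}$ and $A_1=A\setminus A_0$. The probability $\Pr[Y_i\le y]$ equals $1$ on $A_0$, equals $1-c_i/(2y)$ on $A_1$, and vanishes outside $A$. With $\lambda=\lambda(y,t)$ and $\Lambda=v(A,t)/t$, this means
$$\Lambda-\lambda=\frac1{2yt}\sum_{i\in A_1}v_i(t)c_i.\tag{10}$$

Suppose first that $v(A_1,t)\le v(A_0,t)$. By (6), $\mu(A_0)\le2my$. Hence $\lambda\le\Lambda\le4my/t$, and $h_m(\lambda)\le\lambda/m\le4y/t$.

Otherwise $A_1\ne\emptyset$, so that $\Lambda>\lambda$, and
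$$\sum_{i\in A_1}v_i(t)c_i\ \ge\ \frac y{2b}\,v(A_1,t)\ \ge\ \frac y{2b}\,v(A_0,t)\ \ge\ \sum_{i\in A_0}v_i(t)c_i .$$
By (10), (3) and the convexity of $H_m$,
$$4yt\,(\Lambda-\lambda)\ \ge\ \sum_{i\in A}v_i(t)c_i\ \ge\ t^2H_m(\Lambda)\ \ge\ t^2(\Lambda-\lambda)\,h_m(\lambda).$$
Division by $t^2(\Lambda-\lambda)$ proves the claim. □

LEMMA 4.4. *Let $c\in P_m$. The job-based priority policy on $m$ machines that orders the jobs by nondecreasing keys, with ties broken by index, satisfies $E[C_j]\le11(2+\ln b)^2c_j$ for all $j$.*

PROOF. Fix $j$ and condition on $Y_j=y$. Every job $i$ ahead of $j$ has $Y_i\le y$, and so belongs to $A=\{i\mid c_i\le y\}$. All jobs in $A$, including $j$, have release date and mean at most $y$. Put $W=(S_j-y)^+$.

By Lemma 4.1, $W>t$ implies
$$\sum_{i\ne j}\mathbf 1[Y_i\le y]\,\frac{\min\{p_i,t\}}t\ \ge\ m .$$
The summands are independent and lie in $[0,1]$, and their means add up to at most $\lambda(y,t)$. Lemmas 2.2(a), 2.1(b) and 4.3 give
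$$\Pr[W>t]\le e\,\tau_m(\lambda(y,t))\le4e\,y/t.\tag{11}$$
The first claim of Lemma 4.1 gives
$$E[W^2]\le\frac{\mu(A)^2+by\,\mu(A)}{m^2},\tag{12}$$
and by (6) this is at most $20b^2y^2$. Hence $E[(W-b^2y)^+]\le E[W^2]/(4b^2y)\le5y$, and
$$E[W]\le y+\int_y^{b^2y}\frac{4e\,y}t\,dt+5y=(6+8e\ln b)\,y .$$
It follows that $E[C_j\mid Y_j=y]\le(8+8e\ln b)\,y$. Averaging over $Y_j$, we obtain
$$E[C_j]\le(8+8e\ln b)\big(1+\tfrac12\ln2b\big)c_j\le11(2+\ln b)^2c_j .\qquad\square$$

PROOF OF THEOREM 4.2. Let $c\in P_M$ be the vector of expected completion times of a policy on $M$ machines. By Lemma 4.2, we may apply Lemma 4.4 to $12\,\Gamma c$. For some outcome of the keys, the resulting policy on $m$ machines has cost at most $132(2+\ln b)^2\,\Gamma\sum_jw_jc_j$. This proves the upper bound.

For the lower bound, let $\Gamma_0\ge1$ be the supremum of $F_m(n/b)/F_M(n/b)$ over the integers $n\ge1$. By (7), the supremum of $Z_m/Z_M$ in Example 4.1 with $\beta=b$ is at least $\Gamma_0/2$. It remains to show that $\Gamma\le\frac32\Gamma_0$.

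For $\lambda\le1/b$, we have $F_m(\lambda)\le\lambda+b\lambda^2/2\le\frac32F_M(\lambda)$. For $\lambda\ge1/b$, let $\bar F_m$ and $\bar F_M$ be the piecewise linear interpolants at the multiples of $1/b$. Convexity gives $F_m\le\bar F_m\le\Gamma_0\bar F_M$. Since $F_M''\le b$, we also have
$$\bar F_M(\lambda)\le F_M(\lambda)+\frac1{8b}\le\tfrac98F_M(\lambda).\qquad\square$$

### 4.3 The fast single machine

Without release dates, $Z_1/M$ is the optimum on one machine of speed $M$. The following bounds therefore show how much worse this machine can be than $M$ machines of unit speed.

COROLLARY 4.1. *For all $M\ge2$ and $\Delta\ge0$,*
$$\tfrac1{33}\,b^{1-1/M}\ \le\ \frac{R(1,M,\Delta)}M\ \le\ 41\,b^{1-1/M}.$$
*The lower bound holds for instances without release dates.*

PROOF. The upper bound follows from (9), since $1+\frac43e^3(M+1)\le41M$. For the lower bound, put $\lambda=(M/e)\,b^{-1/M}$. Lemma 2.1(c) gives $H_M(\lambda)\le\lambda(e\lambda/M)^M=\lambda/b$, while $H_1(\lambda)=\lambda^2/2$. Hence $\Gamma\ge b\lambda/4$. Theorem 4.2 and $12e<33$ complete the proof. □

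For two machines, the true order is thus $\sqrt\Delta$, whereas Corollary 4.3 of [Möhring et al. 1999] gives a bound linear in $\Delta$. As $\Delta\to\infty$, the linear order is attained if and only if $M=\Omega(\log\Delta)$.

### 4.4 A square-root law

When $m$ is large, a small relative increase in the number of machines can already have a large effect.

THEOREM 4.3. *Let $M=m+k$ with $1\le k\le m$. The following statements hold with absolute constants.*

(a) *If $k\le\sqrt{m/(1+\ln b)}$, then $R(m,M,\Delta)=O\big((2+\ln b)^2\big)$.*

(b) *If $k\ge4\sqrt{m\ln2b}$, then*
$$\frac{bk}{18m}\ \le\ R(m,M,\Delta)\ \le\ 21\Big(1+\tfrac12\ln2b+\frac{4bk}m\Big).$$
*If in addition $m\le b^2/\ln2b$, then $R(m,M,\Delta)=\Theta(bk/m)$.*

PROOF. Appendix B shows that $\Gamma\le68$ in case (a), and that $\Gamma\ge bk/(6m)$ in case (b). With Theorem 4.2, this proves (a) and the lower bound in (b).

For the upper bound in (b), let $c\in P_M$ and draw the keys $Y_j$ as before. Independently, with probability $\varepsilon=2k/M\le1$, raise each key to its largest possible value $2bc_j$. Call the new keys $Y_j'$, and schedule the jobs in this order on $m$ machines.

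Fix $j$, condition on $Y_j'=y$, and put $t=16y$. Lemma 4.3 for $M$ machines gives $\tau_M(\lambda(y,t))\le1/4$. Lemma 2.2(a), applied to $M$ variables that are constantly $1$, shows that $\tau_M(M)\ge1/e$. Hence $\lambda(y,t)<M$. By (6), the set $A_0=\{i\mid 2bc_i\le y\}$ satisfies $v(A_0,t)/t\le2My/t=M/8$. Therefore
$$\frac1t\sum_{i\in J}\Pr[Y_i'\le y]\,v_i(t)\ \le\ (1-\varepsilon)M+\frac{\varepsilon M}8\ =\ m-\frac{3k}4 .$$

Let $W=(S_j-y)^+$. The argument for (11), together with Lemma 2.1(e), yields
$$\Pr[W>16y]\le e\cdot e^{-9k^2/(32m)}\le e\,(2b)^{-9/2}\le\frac1{8b^2}.$$
Inequality (12) still holds, now with $\mu(A)\le4Mby\le8mby$. It gives $E[W^2]\le72b^2y^2$. By the Cauchy–Schwarz inequality,
$$E[W]\le16y+\sqrt{E[W^2]\Pr[W>16y]}\le19y.$$
Thus $E[C_j\mid Y_j'=y]\le21y$. The upper bound follows from $E[Y_j']\le(1+\frac12\ln2b+2b\varepsilon)\,c_j$.

Finally, $m\le b^2/\ln2b$ implies $bk/m\ge4\ln2b$, so the two bounds agree up to a constant factor. □

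For instance, let $m=b$ be large. Then about $\sqrt{m/\ln m}$ additional machines never gain more than a factor $O(\log^2m)$, while $\lceil4\sqrt{m\ln2m}\,\rceil$ additional machines gain $\Theta(\sqrt{m\log m})$ in the worst case.

Part (b) also shows that the constants in Theorem 4.1 must depend on the numbers of machines. Doubling a fixed number of machines is worth $\Theta(\sqrt b)$, but doubling $m\ge16\ln2b$ machines is worth $\Theta(b)$.

## 5. CONCLUDING REMARKS

We have determined the worst-case speedup up to constant factors in three cases: for fixed numbers of machines, for $m=1$, and in the range given at the end of Theorem 4.3(b). In each case, identical Bernoulli jobs attain the right order.

For general $m$ and $M$, our bounds are a factor $O(\log^2(2+\Delta))$ apart, and we do not know whether $R(m,M,\Delta)=\Theta(\Gamma)$. The factor arises only in Lemma 4.4. It cannot be replaced by a constant there, because of Hwang's [2026] lower bound for policies with a fixed job order. Closing the gap may therefore require an adaptive policy on the smaller system.

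The relaxation $P_m$ has served only to compare optimum values, and we make no claims about running times. It is also open whether the exponent $1-m/M$ persists under precedence constraints. Inequalities (3) remain valid in that setting, but Lemma 4.1 does not.

## APPENDIX

### A. PROPERTIES OF THE POISSON FUNCTIONS

PROOF OF LEMMA 2.1. (a) For $f$ of polynomial growth, $\frac d{d\lambda}E[f(N_\lambda)]=E[f(N_\lambda+1)-f(N_\lambda)]$. Apply this to $q_m$ and to $\ell\mapsto\lfloor\ell/m\rfloor$.

(b) We have $\mathbf 1[\ell\ge m]\le\lfloor\ell/m\rfloor\le\min\{\ell/m,\binom\ell m\}$ and $E\binom{N_\lambda}m=\lambda^m/m!$. For the last bound, regard $N_\lambda$ as the number of points of a unit-rate Poisson process in $[0,\lambda]$. Given that the $m$th point falls in this interval, the expected number of later points in it is at most $\lambda$.

(c) The upper bound follows by integrating $h_m(\lambda)\le\lambda^m/m!$. The description of $q_m$ by pairs gives $q_m(\ell)\ge\ell^2/(2m)-\ell/2$, and Jensen's inequality yields the first lower bound. The second follows from $q_m(m+1)=1$.

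(d) Distribute $N_\lambda$ items optimally, and keep each one independently with probability $\theta$. The number of surviving items is Poisson with mean $\theta\lambda$. The number of surviving pairs that share a machine is at least $q_m$ of that number, and it has expectation $\theta^2H_m(\lambda)$.

(e) Apply Markov's inequality to $(m/\lambda)^{N_\lambda}$, whose mean is $e^{m-\lambda}$. Then use $\ln(1-\delta)\le-\delta-\delta^2/2$ with $\delta=1-\lambda/m$. □

PROOF OF LEMMA 2.2. (a) We follow Bentkus [2004], and may assume $\lambda>0$. The line through the values of a convex function at $0$ and $1$ lies above the function on $[0,1]$, and on or below it at all integers. So the expectation of a convex function of $X$ does not decrease if a summand is replaced by an independent Poisson variable with the same mean. Hence $E[(X-a)^+]\le E[(N_\lambda-a)^+]$ for all real $a$.

Write $\tau_\ell=\Pr[N_\lambda\ge\ell]$ for $\ell\in\mathbb Z$. For $\ell\ge0$, the quotient
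$$\frac{\tau_\ell}{\Pr[N_\lambda=\ell]}=\sum_{i\ge0}\frac{\lambda^i\,\ell!}{(\ell+i)!}$$
decreases in $\ell$. Thus $\tau_{\ell+1}/\tau_\ell$ is nonincreasing on $\mathbb Z$. With $\rho=\tau_{m+1}/\tau_m\in(0,1)$, we get $\tau_\ell\le\tau_m\rho^{\ell-m}$ for all $\ell$. Consequently, $\Pr[N_\lambda>u]\le\tau_m\rho^{u-m}$ for all real $u$. For $d=1/\ln(1/\rho)$ it follows that
$$d\,\Pr[X\ge m]\le E[(X-m+d)^+]\le\int_{m-d}^\infty\tau_m\rho^{u-m}\,du=e\,d\,\tau_m .$$

(b) For integers $a,u\ge0$,
$$q_m(a+u)-q_m(a)-u\lfloor a/m\rfloor=\sum_{i=0}^{u-1}\Big(\Big\lfloor\frac{a+i}m\Big\rfloor-\Big\lfloor\frac am\Big\rfloor\Big).$$
This quantity lies between $0$ and $u(u-1)/2$, and it vanishes for $u\in\{0,1\}$. So replacing a $0$–$1$ summand with mean $x_i$ by an independent Poisson variable with the same mean raises $E[q_m(X)]$ by an amount between $0$ and $x_i^2/2$. Replace the summands one at a time. □

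### B. ESTIMATES FOR $\Gamma$

LEMMA B.1. *Let $M=m+k$ with $1\le k\le m$.*

(a) *If $k^2(1+\ln b)\le m$, then $\Gamma\le68$.*

(b) *If $k^2\ge16m\ln2b$, then $\Gamma\ge bk/(6m)$.*

PROOF. (a) Put $\eta=(\ln b)/m$, $s=\eta+\sqrt{2\eta}$, $u=me^{-s}$, and $G=(M/u)^k\ge1$. From $e^{-s}\ge(2-s)/(2+s)$ and $s(s-\eta)\ge2\eta$ we get
$$s-1+e^{-s}\ge\frac{s^2}{2+s}\ge\eta.$$
Lemma 2.1(e) therefore gives $\tau_m(u)\le e^{-m(s-1+e^{-s})}\le1/b$.

Recall that $\tau_m(\lambda)=\int_0^\lambda z^{m-1}e^{-z}\,dz/(m-1)!$. For $z\ge u$, the integrand for $M$ is at least $1/G$ times the integrand for $m$. Hence
$$\tau_m(\lambda)\le1/b+G\,\tau_M(\lambda)\qquad\text{for all }\lambda>0.$$

If $\lambda\le2M\le4m$, Lemma 2.1(b) now gives $h_m(\lambda)\le5\tau_m(\lambda)\le5G\,(h_M(\lambda)+1/b)$. If $\lambda\ge2M$, then $h_M(\lambda)\ge\lambda/M-1\ge\lambda/(4m)\ge h_m(\lambda)/4$, so the same bound on $h_m(\lambda)$ holds. Integration yields $bH_m\le5G\,F_M$, and thus $\Gamma\le6G$. Finally,
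$$\ln G\le\frac{k^2}m+k\eta+k\sqrt{2\eta}\le1+\sqrt2,$$
and $6e^{1+\sqrt2}<68$.

(b) Take $\lambda=m+k/2\le3m/2$. Since $q_m(\ell)\ge\ell-m$, we have $H_m(\lambda)\ge k/2$. By Lemma 2.1(b) and (e),
$$h_M(\lambda)\le2\tau_M(\lambda)\le2e^{-k^2/(8M)}\le2e^{-k^2/(16m)}\le1/b.$$
Hence $H_M(\lambda)\le\lambda/b$ and $F_M(\lambda)\le2\lambda\le3m$, whereas $F_m(\lambda)\ge bk/2$. □
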